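\documentclass[english,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,babel,mathtools,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumptions}[theorem]{Assumptions}
\newcommand{\E}{\mathcal E}
\newcommand{\Llo}{\Lambda_{\mathrm{long}}}

\begin{document}

\begin{center}
{\Large\bfseries How many time steps does it take to grow a shape?\\
Cheap control of a quasilinear parabolic equation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent\textbf{Abstract.}
We study the steering of an equation of anisotropic Allen--Cahn type to a target at the final time, as the weight $\lambda$ of the control cost tends to zero. The control is unconstrained and acts on the whole domain. The flux is strongly monotone with linear growth, and the potential is semiconvex. Time is discretized by the implicit Euler method on arbitrary grids with a fixed upper bound on the step size.
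If the target takes the values $\pm1$ and has an interface of finite positive area, the minimal cost is of order $\lambda^{1/2}$. We show that on the best grid with $N$ steps it is of order $\lambda^{1/2-1/(2(3^n-1))}$, uniformly in $N$, where $n$ differs from $N$ by an explicit constant. The relative error of this best value tends to zero if and only if $N-\log_3\log(1/\lambda)\to\infty$, whereas equidistant grids need $\lambda N\to\infty$.
We also characterize all sequences of grids on which the relative error vanishes, and show that the relative error of the optimal controls then vanishes too. The results extend to bounded targets of any exact smoothness order $s\in(0,1)$. They require neither a differentiable flux nor a bound on the dimension.
\end{abstract}

\noindent\textbf{Key words.} quasilinear parabolic equation, anisotropic Allen--Cahn equation, cheap control, implicit discretization, optimal time grids

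\noindent\textbf{AMS subject classification.} 35K59, 49J20, 49M25, 65M12, 65M50

\section{The optimization problem}

In a phase-field model of crystal growth the two phases correspond to the values $\pm1$ of an order parameter $y$. To produce a prescribed shape $D$, one drives $y$ towards the function that equals $1$ on $D$ and $-1$ elsewhere. This function jumps, so no square integrable control reaches it. One therefore penalizes the mismatch, gives the control a weight $\lambda>0$, and takes $\lambda$ small to obtain a sharp shape. We ask how many time steps are then needed.

We use the setting of Blank and Meisinger \cite{BM}. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $T>0$ and $Q=(0,T)\times\Omega$. The energy is
\[
\E(y)=E(y)+\int_\Omega\psi(y),\qquad E(y)=\int_\Omega A(\nabla y).
\]
Its $L^2$-gradient is $\E'(y)=-\nabla\cdot A'(\nabla y)+\psi'(y)$ with the natural boundary condition. The problem is to minimize
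\begin{equation}\label{cost}
J(y,u)=\frac12\|y(T)-y_\Omega\|_{L^2(\Omega)}^2+\frac\lambda2\|u\|^2_{L^2(Q)}
\end{equation}
over $u\in L^2(Q)$, subject to
\begin{equation}\label{state}
\partial_ty+\E'(y)=u,\qquad y(0)=y_0.
\end{equation}
For a grid $0=t_0<\dots<t_N=T$ with steps $\tau_j=t_j-t_{j-1}$, the discrete state $y_\tau$ and control $u_\tau$ take constant values $y_j$ and $u_j$ on $I_j=(t_{j-1},t_j]$. The discrete problem is to minimize $J(y_\tau,u_\tau)$ subject to
\begin{equation}\label{scheme}
\frac{y_j-y_{j-1}}{\tau_j}+\E'(y_j)=u_j,\qquad j=1,\dots,N.
\end{equation}
We denote the two minimal values by $V=V(\lambda)$ and $V_\tau=V_\tau(\lambda)$.

\begin{assumptions}\label{ass}\leavevmode
\begin{itemize}
\item[(i)] $A\in C^1(\mathbb R^d)$, and there are $C_A,\overline C_A>0$ with $(A'(p)-A'(q))\cdot(p-q)\ge C_A|p-q|^2$ and $|A'(p)|\le\overline C_A|p|$ for all $p,q$.
\item[(ii)] $\psi\in C^1(\mathbb R)$ is bounded below. It is the $C^1_{\rm loc}$-limit of functions $f_k\in C^2(\mathbb R)$, each with bounded second derivative, such that $f_k''\ge-C_\psi$ and $-c\le f_k\le c(\psi+1)$ with $c,C_\psi\ge0$ independent of $k$. Moreover $y_0\in H^1(\Omega)$ and $\psi(y_0)\in L^1(\Omega)$.
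\item[(iii)] $y_\Omega\in L^\infty(\Omega)$, and for some $s\in(0,1)$,
\[
K(h):=\min_{z\in H^1(\Omega)}\Bigl(\|z-y_\Omega\|_{L^2(\Omega)}^2+h\|\nabla z\|_{L^2(\Omega)}^2\Bigr)\asymp h^s\qquad(0<h\le1).
\]
\end{itemize}
\end{assumptions}

Here $\asymp$ means equality up to positive constant factors. Conditions (i) and (ii) are those of \cite{BM}, and they make $\psi+\frac{C_\psi}2|\cdot|^2$ convex. Condition (iii) says that the $L^2$-modulus of continuity of the target has exact order $s$, see \cite{JS}. Every shape of finite positive perimeter satisfies it with $s=\frac12$ (Theorem~\ref{shape}).

We fix $0<\bar\tau<1/(1+2C_\psi)$ and call a grid \emph{admissible} if $\max_j\tau_j\le\bar\tau$. We use the following facts from \cite[Theorems 2.3, 2.6 and 3.1--3.3]{BM}. On admissible grids, \eqref{scheme} has a unique solution, with $y_j\in H^1(\Omega)$ and $\psi'(y_j)\in L^2(\Omega)$. Equation \eqref{state} has a unique solution in $H^1(0,T;L^2(\Omega))\cap L^\infty(0,T;H^1(\Omega))$, with $\psi'(y)\in L^2(Q)$. Both minima are attained. For fixed $\lambda$ and $\max_j\tau_j\to0$, a subsequence of the discrete optimal controls and final states converges in $L^2$ to those of a continuous minimizer. In particular $V_\tau\to V$.

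The last statement does not say how fine the grid must be when $\lambda$ is small. Let $V^N(\lambda)$ be the infimum of $V_\tau(\lambda)$ over all admissible grids with at most $N$ steps, and put
\[
N_0=\lceil T/\bar\tau\rceil,\qquad n=N-N_0+1,\qquad b=\frac{2-s}s.
\]
Thus $n=N$ if $T\le\bar\tau$, and $b=3$ for shapes. Under Assumptions~\ref{ass} we prove that, for small $\lambda$ and uniformly in $N\ge N_0$,
\[
V(\lambda)\asymp\lambda^s,\qquad V^N(\lambda)\asymp\lambda^{\,s-\frac{1-s}{b^n-1}}.
\]
For shapes and $n=1,2,3$ the exponents are $\frac14,\frac7{16},\frac{25}{52}$. Furthermore, as $\lambda\to0$,
\[
\frac{V^N(\lambda)}{V(\lambda)}\to1\quad\Longleftrightarrow\quad N-\log_b\log\frac1\lambda\to\infty.
\]
These results rest on estimates for an arbitrary admissible grid in terms of the number
\begin{equation}\label{Lambda}
\Lambda=\sum_{j=1}^N\Bigl(\frac\lambda{r_j}\Bigr)^{1-s}
\min\Bigl\{\Bigl(\frac{\tau_j}{r_j}\Bigr)^2,\Bigl(\frac{\tau_j}{r_j}\Bigr)^{s/2}\Bigr\},
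\qquad r_j=\lambda+T-t_j.
\end{equation}
We show that $V_\tau\asymp(1+\Lambda)V$, and that $V_\tau/V\to1$ exactly when $\Lambda\to0$. In that case the relative $L^2$-distance between any discrete and any continuous optimal control tends to zero.

The base $3$ has a heuristic explanation. Ending a long step $\tau_j$ with an interface of width $\delta$ adds about $\tau_j/\delta^3$ to $\|u\|_{L^2(Q)}^2$. Sharpening this interface in the remaining time adds about $\delta/r_j$. The best $\delta$ gives $\tau_j^{1/4}r_j^{-3/4}$. This stays within the budget $\lambda^{-1/2}$ only if $\tau_j/\lambda$ is at most of order $(r_j/\lambda)^3$.

We know of no earlier result on the number of time steps needed in this limit, even for the heat equation. The closest work is \cite{BM}. For the isotropic Allen--Cahn equation, Chrysafinos and Plaka \cite{CP} analyze discretizations with attention to the interface thickness. Kwon \cite{Kw} treats the limit $\lambda\to0$ for the one-dimensional heat equation and reachable targets, and time-discrete experiments are reported in \cite{KN}. Rates in the control weight for rough targets are derived in \cite{NS} for elliptic problems. Discontinuous space-time targets are treated numerically in \cite{LSTY}. The best placement of the switching times of a piecewise constant control is studied in \cite{BB,CIB}, for a fixed finite-dimensional problem as $N\to\infty$.

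Several of our tools are borrowed. The identity \eqref{identity} is the time reversal principle for the action of a gradient system \cite{FW,KORV}. It appears for semiconvex energies in \cite{ABB}, where comparison curves are built from resolvents. The perimeter bound in Theorem~\ref{shape} uses the Modica--Mortola argument \cite{Mo}, and the isotropic stationary problem behind it is studied in \cite{AV}. Doubly exponential grids and a $\log\log$ threshold are known from the unrelated problem of batched bandits \cite{PRCS}.

Section~\ref{sec2} constructs a cheap control on a given grid and proves lower bounds for the cost. Section~\ref{sec3} applies these estimates to the continuous and the discrete minimizers. In Section~\ref{sec4} we optimize the grid. There we also show that the lower bound for the order of $V^N$ persists for exact time integration with piecewise polynomial controls.

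\section{Estimates for the time-discretized and the time-continuous state equations}\label{sec2}

Assumptions~\ref{ass} are in force unless stated otherwise, and all grids are admissible. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$. The constants $c,C>0$ depend only on $\Omega,T,A,\psi,y_0,y_\Omega$ and $\bar\tau$. Further dependence is shown by a subscript. We always assume $0<\lambda\le\lambda_0$, with $\lambda_0$ sufficiently small in terms of the same data.

Adding constants, we arrange that $\psi\ge0$ and $A(0)=0$. Then $A(p)\asymp|p|^2$. Both energies are set to $+\infty$ outside $H^1(\Omega)$. The relation $g=\E'(y)$ means that $y\in H^1(\Omega)$, that $g,\psi'(y)\in L^2(\Omega)$, and that
$(g,\varphi)=(A'(\nabla y),\nabla\varphi)+(\psi'(y),\varphi)$ for all $\varphi\in H^1(\Omega)$.
The subdifferential $E'$ of $E$ is given in the same way with $\psi=0$. If $g=\E'(y)$ and $\E(z)<\infty$, then
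\begin{equation}\label{convex}
(g,y-z)\ge\E(y)-\E(z)+\tfrac{C_A}2\|\nabla(y-z)\|^2-\tfrac{C_\psi}2\|y-z\|^2.
\end{equation}
In particular $\E'+C_\psi\,\mathrm{Id}$ is monotone.

For a solution of \eqref{state} let $v=\partial_ty$, $g=\E'(y)$ and $w=v-g$. Since $u=v+g$, the chain rule $\frac{d}{dt}\E(y)=(g,v)$ of \cite[Lemme 3.3]{Br} gives
\begin{equation}\label{identity}
\begin{aligned}
\|u\|_Q^2&=\|v\|_Q^2+\|g\|_Q^2+2\E(y(T))-2\E(y_0)\\
&=\|w\|_Q^2+4\E(y(T))-4\E(y_0).
\end{aligned}
\end{equation}
For a solution of \eqref{scheme} let $v_j=(y_j-y_{j-1})/\tau_j$, $g_j=\E'(y_j)$, $w_j=v_j-g_j$ and
\[
X_j=\tfrac12\tau_j\|w_j\|^2+C_A\tau_j^2\|\nabla v_j\|^2.
\]
We expand $\|u_j\|^2$ in the same two ways and apply \eqref{convex} to $y_j$ and $y_{j-1}$. Using $C_\psi\tau_j\le\frac12$, and $\tau_j\le r_k$ for $j>k$, we obtain for every $k$
\begin{align}
\sum_{j\le k}\tau_j\|u_j\|^2&\ge\sum_{j\le k}\tau_j\bigl(\tfrac12\|v_j\|^2+\|g_j\|^2\bigr)+2\E(y_k)-2\E(y_0),\label{early}\\
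\frac12\sum_{j>k}\tau_j\|u_j\|^2&\ge2\E(y_N)-2\E(y_k)+\sum_{j>k}X_j-C_\psi r_k\sum_{j>k}\tau_j\|v_j\|^2.\label{late}
\end{align}

These relations lead to the stationary convex problem
\[
W(h)=\min_z\Bigl(\tfrac12\|z-y_\Omega\|^2+2hE(z)\Bigr).
\]
We call its minimizer $z_h$ and abbreviate $W=W(\lambda)$. Clearly $W(h)\asymp K(h)$, so $W\asymp\lambda^s$. Truncation shows that $\|z_h\|_\infty\le\|y_\Omega\|_\infty$, and minimality gives $E'(z_h)=(y_\Omega-z_h)/(2h)$. Since $K$ is bounded, we have for all $h>0$
\begin{equation}\label{zh}
\|z_h-y_\Omega\|^2+hE(z_h)+h^2\|E'(z_h)\|^2\le Ch^s.
\end{equation}
Strong convexity and $\E\ge E$ yield
\begin{equation}\label{strong}
\tfrac12\|z-y_\Omega\|^2+2\lambda\E(z)\ge W+\tfrac12\|z-z_\lambda\|^2\qquad\text{for all }z.
\end{equation}
By \eqref{identity}, every solution of \eqref{state} therefore satisfies
\begin{equation}\label{contlower}
J(y,u)\ge W-2\lambda\E(y_0)+\tfrac12\|y(T)-z_\lambda\|^2+\tfrac\lambda2\|w\|_Q^2.
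\end{equation}

This suggests running a gradient flow backwards into $z_\lambda$. Let $\Phi$ be the gradient flow of $E$ with $\Phi(0)=z_\lambda$. By \cite[Th\'eor\`emes 3.1, 3.2]{Br}, $\Phi$ is Lipschitz continuous, $G(h)=E'(\Phi(h))$ exists for all $h\ge0$, and $\Phi'=-G$ almost everywhere. Moreover $\|G\|$ is nonincreasing, and $\|G(h)\|\le\|E'(z)\|+\|z-z_\lambda\|/h$ for every $z$ in the domain of $E'$. We have $\|\Phi(h)\|_\infty\le\|y_\Omega\|_\infty$, because the resolvents of $E$ preserve this bound. It follows that
\begin{equation}\label{G}
\|G(h)\|^2\le C(\lambda+h)^{s-2},\qquad\int_0^\infty\|G\|^2=E(z_\lambda).
\end{equation}
For the first relation use \eqref{zh}, together with monotonicity if $h\le\lambda$ and with $z=z_h$ if $h>\lambda$. For the second use the chain rule and $E(\Phi(h))\le(G(h),\Phi(h))\to0$.

We call step $j$ \emph{long} if $\tau_j>r_j$, and \emph{short} otherwise. With $H_j=\sqrt{\tau_jr_j}$, the long steps contribute
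\[
\Llo=\lambda^{1-s}\sum_{j\text{ long}}\frac{H_j^s}{r_j}
\]
to \eqref{Lambda}. Since $r_{j-1}=r_j+\tau_j$, they are lacunary:
\begin{equation}\label{lac}
r_i>2r_j\qquad\text{if $j$ is long and }i<j.
\end{equation}
For $M\ge1$, the short steps with $r_j\ge M\lambda$ contribute to $\Lambda$ at most
\begin{equation}\label{short}
C\lambda^{1-s}\int_{M\lambda}^\infty r^{s-2}\,dr\le CM^{s-1}.
\end{equation}
In particular $\Lambda\le\Llo+C$. Finally, let $\mu_l$ be the largest ratio $\tau_j/r_j$ among the short steps with $2^l\le r_j/\lambda<2^{l+1}$, or $0$ if there is none. By the Cauchy--Schwarz inequality,
\begin{equation}\label{mu}
\mu:=\sum_{l\ge0}2^{-l(1-s)}\mu_l\le C\sqrt\Lambda.
\end{equation}

We begin with the upper bound.

\begin{lemma}\label{upper}
On every admissible grid,
\[
\sqrt{V_\tau/W}\le1+C\bigl(\mu+\sqrt{\Llo}+\lambda^{(1-s)/2}\bigr).
\]
\end{lemma}

\begin{proof}
We follow $\Phi$ backwards, but lag behind by $H_i$ at the end of each long step $i$. Let $\chi(x)=\min\{1,(2x-1)_+\}$ and
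\[
\sigma_i(r)=H_i\,\chi(r/r_i)^{2/s},\qquad\sigma=\sum_{i\text{ long}}\sigma_i,\qquad h(r)=r-\lambda+\sigma(r)\quad(r\ge\lambda).
\]
Put $\hat y_j=\Phi(h(r_j))$ for $0\le j\le N$, and $\hat u_j=(\hat y_j-\hat y_{j-1})/\tau_j+\E'(\hat y_j)$. The function $\|G(h(r))\|$ is nonincreasing and $\psi'(\Phi)$ is bounded. Hence
\begin{equation}\label{uhat}
\|\hat u_j\|\le2\|G(h(r_j))\|+\frac1{\tau_j}\int_{r_j}^{r_{j-1}}\zeta+C,\qquad\zeta(r)=\|G(h(r))\|\,\sigma'(r).
\end{equation}

By \eqref{lac}, the intervals $(r_i/2,r_i)$ of the long steps are disjoint. Outside them $\zeta$ vanishes, and on the $i$-th one \eqref{G} gives $\zeta\le C\sigma_i^{s/2-1}\sigma_i'\le CH_i^{s/2}/r_i$. For a long step $j$ we have $h(r_j)\ge H_j$ and $\tau_jH_j^{s-2}=H_j^s/r_j$. Thus
\begin{equation}\label{u1}
\int_\lambda^{r_0}\zeta^2+\sum_{j\text{ long}}\tau_j\|G(h(r_j))\|^2\le C\lambda^{s-1}\Llo.
\end{equation}
Next, $\sigma_i(\lambda)\ne0$ requires $r_i<2\lambda$, which holds for at most one long step. For this step $H_i^s\le2\lambda H_i^s/r_i$. Therefore
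\begin{equation}\label{u2}
\|\hat y_N-z_\lambda\|^2\le\Bigl(\int_0^{\sigma(\lambda)}\|G\|\Bigr)^2\le C\sigma(\lambda)^s\le C\lambda^s\Llo.
\end{equation}

For the short steps we use $h(r_j)\ge T-t_j$. The numbers $\Delta_j=\|G(T-t_j)\|^2-\|G(T-t_{j-1})\|^2$ are nonnegative. Their sum over $2^l\le r_j/\lambda<2^{l+1}$ telescopes and is at most $C(2^l\lambda)^{s-2}$. The short steps in this range satisfy $\tau_j\le2^{l+1}\lambda\mu_l$. Consequently
\begin{equation}\label{u3}
\sum_{j\text{ short}}\tau_j\|G(h(r_j))\|^2\le\int_0^T\|G\|^2+\sum_{j\text{ short}}\tau_j\Delta_j\le E(z_\lambda)+C\lambda^{s-1}\mu.
\end{equation}
Since $\|z_\lambda-y_\Omega\|^2+4\lambda E(z_\lambda)=2W$, Minkowski's inequality and \eqref{uhat}--\eqref{u3} give
\[
\sqrt{2J(\hat y_\tau,\hat u_\tau)}\le\sqrt{2W+C\lambda^s\mu}+C\sqrt{\lambda^s\Llo}+C\sqrt\lambda.
\]

It remains to correct the initial value. Starting from $y_0$, we solve \eqref{scheme} with
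\[
u_j=\hat u_j-\frac{e_{j-1}}{T-t_{j-1}}-C_\psi e_j,\qquad e_j=y_j-\hat y_j.
\]
Each equation is an implicit Euler step of length $\tau_j/(1+C_\psi\tau_j)$ with given right-hand side, so it is solvable. Subtracting the equation for $\hat y_j$ yields
\[
e_j+\tau_j\bigl(\E'(y_j)-\E'(\hat y_j)+C_\psi e_j\bigr)=\frac{T-t_j}{T-t_{j-1}}\,e_{j-1}.
\]
Testing with $e_j$ and using monotonicity, we find $\|e_j\|\le\|e_0\|(T-t_j)/T$. Hence $y_N=\hat y_N$ and $\|u_j-\hat u_j\|\le(T^{-1}+C_\psi)\|e_0\|\le C$. The correction changes $\sqrt{2J}$ by at most $C\sqrt\lambda$, and the claim follows from $W\asymp\lambda^s$.
\end{proof}

For the lower bounds we first show that $\E'(y)$ is large whenever $y$ is close to the target.

\begin{lemma}\label{static1}
If $g=\E'(y)$ and $0<h\le T+1$, then $\|y-y_\Omega\|^2+h^2\|g\|^2\ge ch^s$.
\end{lemma}

\begin{proof}
Call the left-hand side $a^2$. It is nondecreasing in $h$, so it suffices to treat small $h$, and we may assume $a\le1$. For $L\ge1$ we apply \eqref{convex} with $z=z_{Lh}$. By \eqref{zh} and the uniform bound on $z$,
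\[
ch^s\le K(h)\le a^2+ChE(y)\le CL^{s-1}h^s+Ch+Ca\bigl(a+(Lh)^{s/2}\bigr).
\]
Fix $L$ so large that the first term on the right is at most $ch^s/4$. For small $h$ the same holds for the second term. The remaining inequality bounds $a$ below by a multiple of $h^{s/2}$.
\end{proof}

This determines the cost of the long steps.

\begin{lemma}\label{long}
For every solution of \eqref{scheme}, every $1\le k\le N$ and every $\rho\ge r_k$,
\[
\sum_{j\text{ long},\ r_j\ge\rho}\frac{H_j^s}{r_j}\le C\Bigl(\frac{\|y_k-y_\Omega\|^2}\rho+1+\sum_{j\le k}\tau_j\|u_j\|^2\Bigr).
\]
\end{lemma}

\begin{proof}
All indices on the left satisfy $j\le k$. Lemma~\ref{static1} with $h=H_j$ gives
\[
c\,\frac{H_j^s}{r_j}\le\frac{2\|y_k-y_\Omega\|^2}{r_j}+\frac{2\|y_j-y_k\|^2}{r_j}+\tau_j\|g_j\|^2.
\]
By \eqref{lac}, the numbers $1/r_j$ add up to at most $2/\rho$. Let $a(r)=\|v_i\|$ for $r_i<r<r_{i-1}$. Then
\[
\|y_j-y_k\|^2\le\Bigl(\int_{r_k}^{r_j}a\Bigr)^2\le2\sqrt{r_j}\int_{r_k}^{r_j}\sqrt r\,a(r)^2\,dr.
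\]
For each $r$, the sum of $\sqrt{r/r_j}$ over the long steps with $r_j\ge r$ is at most $C$, again by \eqref{lac}. We obtain the Hardy type inequality
\begin{equation}\label{hardy}
\sum_{j\text{ long},\ j\le k}\frac{\|y_j-y_k\|^2}{r_j}\le C\int_{r_k}^{r_0}a^2=C\sum_{j\le k}\tau_j\|v_j\|^2.
\end{equation}
Now \eqref{early} finishes the proof.
\end{proof}

Short steps do not change the order of the cost, but they can change its leading constant. The next lemma will bound the terms $X_j$ in \eqref{late} from below.

\begin{lemma}\label{static2}
For each $M\ge1$ there are $c_M,\lambda_M>0$ with the following property. If $\lambda\le\lambda_M$, $g=\E'(y)$ and $\|y-y_\Omega\|^2\le M\lambda^s$, then
\[
E(y)\ge c_M\lambda^{s-1},\qquad\|v-g\|^2+\lambda\|\nabla v\|^2\ge c_M\lambda^{s-2}\quad\text{for all }v\in H^1(\Omega).
\]
\end{lemma}

\begin{proof}
For $L\lambda\le1$ we have $c(L\lambda)^s\le K(L\lambda)\le M\lambda^s+CL\lambda E(y)$. Choosing $L$ with $cL^s\ge2M$ proves the first estimate.

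For the second let $h=L\lambda$ with a new $L$. Let $z$ minimize $\|z-y\|^2+h\|\nabla z\|^2$, so that $(y-z,v)=h(\nabla z,\nabla v)$ for all $v\in H^1(\Omega)$. Then
\begin{equation}\label{res}
\|z-y\|^2+h\|\nabla z\|^2\le2\|y-y_\Omega\|^2+2K(h)\le C(M+L^s)\lambda^s.
\end{equation}
Since $s<1$, we can fix $L$, depending on $M$, such that $E(z)\le\frac12E(y)$.

The Neumann resolvent $y\mapsto z$ preserves positivity, constants and integrals. By Jensen's inequality, $\int\tilde\psi(z)\le\int\tilde\psi(y)$ for the convex function $\tilde\psi=\psi+\frac{C_\psi}2|\cdot|^2$. Hence $(\tilde\psi'(y),y-z)\ge0$, and for small $\lambda$
\[
(g,y-z)\ge E(y)-E(z)-C_\psi\|y\|\|y-z\|\ge c_M\lambda^{s-1}.
\]
On the other hand, \eqref{res} gives
\[
(g,y-z)=(g-v,y-z)+h(\nabla z,\nabla v)\le C_M\lambda^{s/2}\bigl(\|v-g\|+\sqrt\lambda\,\|\nabla v\|\bigr).
\]
The two bounds prove the second estimate.
\end{proof}

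\begin{lemma}\label{fine}
Let $M\ge1$, let $\lambda$ be small in terms of $M$, and let $(y_\tau,u_\tau)$ solve \eqref{scheme} with cost $J\le3W$. Then
\begin{equation}\label{excess}
\begin{aligned}
J-W+o(\lambda^s)&\ge\tfrac12\|y_N-z_\lambda\|^2+\lambda\sum_{r_j\le M\lambda}X_j\\
&\ge c_M\lambda^s\sum_{r_j\le M\lambda}\min\{1,\tau_j/\lambda\}^2.
\end{aligned}
\end{equation}
The term $o(\lambda^s)$ depends on $M$, but not on the grid or the solution. Moreover, if $J/W\to1$ along a sequence of grids and solutions with $\lambda\to0$, then $\Lambda\to0$.
\end{lemma}

\begin{proof}
From \eqref{early} and $y_j=y_N-\sum_{i>j}\tau_iv_i$ we get, for all $j$,
\begin{equation}\label{apriori}
\sum_i\tau_i\bigl(\|v_i\|^2+\|g_i\|^2\bigr)\le C\lambda^{s-1},\qquad\|y_j-y_\Omega\|^2\le Cr_j\lambda^{s-1}.
\end{equation}

We first find a node close to $T$ at which the energy is still small. Let $B\ge1$ and $L=e^B$, and suppose $L\lambda\le T$. The intervals $[r_j,r_{j-1}]$ with $r_j\le L\lambda$ cover $[\lambda,L\lambda]$, so $\sum_{r_j\le L\lambda}\tau_j/r_j\ge B$. By \eqref{apriori} there is a $k\ge1$ with
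\[
r_k\le L\lambda,\qquad r_k\|g_k\|^2\le CB^{-1}\lambda^{s-1}.
\]
Since $\|y_k-z_{B\lambda}\|^2\le CB^sr_k\lambda^{s-1}$, inequality \eqref{convex} gives
\[
\E(y_k)\le C\bigl(B^{s-1}+B^{(s-1)/2}\bigr)\lambda^{s-1}+C+CB^sL\lambda^s.
\]
Given $\varepsilon>0$, we fix $B$ so that $\E(y_k)\le\varepsilon\lambda^{s-1}$ for all small $\lambda$. The last term of \eqref{late} is at most $CL\lambda^s$ in absolute value. Thus \eqref{late} and \eqref{strong} yield, for $\lambda$ small in terms of $\varepsilon$,
\begin{equation}\label{split}
J-W+3\varepsilon\lambda^s\ge\tfrac12\|y_N-z_\lambda\|^2+\lambda\sum_{j>k}X_j+\frac\lambda2\sum_{j\le k}\tau_j\|u_j\|^2.
\end{equation}

By \eqref{apriori}, Lemma~\ref{static2} applies to all $y_j$ with $r_j\le M\lambda$, with $CM$ in place of $M$. For these $j$ it gives $\E(y_j)\ge c_M\lambda^{s-1}$ and
\[
X_j\ge c_M\min\{\tau_j,\tau_j^2/\lambda\}\,\lambda^{s-2}\ge c_M\lambda^{s-1}\min\{1,\tau_j/\lambda\}^2.
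\]
If $\varepsilon<c_M$, the energy bound forces $r_k>M\lambda$, so all these $j$ exceed $k$. As $\varepsilon$ is arbitrary, \eqref{excess} follows from \eqref{split}.

Now let $J/W\to1$. Fix $\varepsilon$, the corresponding $L$, and $M\ge L$. By \eqref{excess}, the contribution to $\Lambda$ of the steps with $r_j\le M\lambda$ tends to zero. The remaining short steps are covered by \eqref{short}. By \eqref{split} we eventually have $\sum_{j\le k}\tau_j\|u_j\|^2\le7\varepsilon\lambda^{s-1}$. We insert this and \eqref{apriori} into Lemma~\ref{long} with $\rho=M\lambda$ to bound the remaining long steps. Altogether,
\[
\limsup\Lambda\le C\bigl(M^{s-1}+L/M+\varepsilon\bigr).
\]
Let first $M\to\infty$ and then $\varepsilon\to0$.
\end{proof}

Finally we identify all almost optimal controls. Put $u^*_\lambda(t)=2G(T-t)$.

\begin{lemma}\label{profile}
Along a sequence $\lambda\to0$, let $(y,u)$ be solutions of \eqref{state}, or solutions of \eqref{scheme} on admissible grids, with $J(y,u)/W\to1$. Then
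\[
\|y(T)-z_\lambda\|^2+\lambda\|u-u_\lambda^*\|_Q^2=o(\lambda^s),\qquad\|u\|_Q^2\asymp\lambda^{s-1}.
\]
\end{lemma}

\begin{proof}
The estimate for $y(T)$ is contained in \eqref{contlower} and \eqref{excess}. With $\lambda\|u\|_Q^2=2J-\|y(T)-y_\Omega\|^2$ it gives
\begin{equation}\label{norm}
\|u\|_Q^2=4E(z_\lambda)+o(\lambda^{s-1}).
\end{equation}
Here $E(z_\lambda)\asymp\lambda^{s-1}$ by \eqref{zh} and Lemma~\ref{static2}. As $\|u_\lambda^*\|_Q^2\le4E(z_\lambda)$, it remains to prove
\begin{equation}\label{product}
(u,u_\lambda^*)_{L^2(Q)}=4E(z_\lambda)+o(\lambda^{s-1}).
\end{equation}

We regard all functions as functions of $h=T-t$. As is usual for implicit schemes (see \cite{NSV}), we work with the piecewise linear interpolant $\tilde y$ of the states. In the continuous case let $\tilde y=y$. Fix $M\in\mathbb N$. On $(0,M\lambda)$ we have
\[
\|y-\Phi\|+\|\tilde y-\Phi\|\le C_M\lambda^{s/2},\qquad\int_0^{M\lambda}\|w\|^2=o(\lambda^{s-1}),\qquad\|y-\tilde y\|\le o(\lambda)\|v\|,
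\]
and $v,g,G$ have squared $L^2$-norms $O(\lambda^{s-1})$. In the continuous case this follows from \eqref{identity}, \eqref{contlower} and \eqref{G}. In the discrete case it follows from \eqref{G}, \eqref{apriori}, and \eqref{excess} with $M+1$.

Since $\tilde y'=-v=-g-w$ and $\Phi'=-G$,
\[
\frac12\frac d{dh}\|\tilde y-\Phi\|^2=-(g-G,y-\Phi)-(g-G,\tilde y-y)-(w,\tilde y-\Phi).
\]
The first term on the right is at most $C_M$, because $\E'+C_\psi\,\mathrm{Id}$ is monotone and $\E'(\Phi)-G=\psi'(\Phi)$ is bounded. Integration gives
\begin{equation}\label{close}
\max_{[0,M\lambda]}\|\tilde y-\Phi\|^2=o(\lambda^s).
\end{equation}

Next we approximate $G$ by step functions. For $\alpha<\beta$, convexity yields
\[
\int_\alpha^\beta\|G\|^2=E(\Phi(\alpha))-E(\Phi(\beta))\le\int_\alpha^\beta(G(\alpha),G),
\]
and hence
\[
\int_\alpha^\beta\|G-G(\alpha)\|^2\le(\beta-\alpha)\bigl(\|G(\alpha)\|^2-\|G(\beta)\|^2\bigr).
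\]
For $L\in\mathbb N$, divide $(0,M\lambda)$ into intervals of length $\lambda/L$, and let $\bar G$ take on each of them the value of $G$ at the left endpoint. Summation gives $\int\|G-\bar G\|^2\le C\lambda^{s-1}/L$. Since $v-G=-(\tilde y-\Phi)'$,
\[
\Bigl|\int_0^{M\lambda}(v-G,G)\Bigr|\le CL^{-1/2}\lambda^{s-1}+2ML\|G(0)\|\max_{[0,M\lambda]}\|\tilde y-\Phi\|.
\]
By \eqref{close}, and because $L$ is arbitrary, the left-hand side is $o(\lambda^{s-1})$. With $u=2v-w$ we find
\[
\int_0^{M\lambda}(u,2G)=4\int_0^{M\lambda}\|G\|^2+o(\lambda^{s-1}).
\]
By \eqref{G}, $\int_{M\lambda}^\infty\|G\|^2\le C(M\lambda)^{s-1}$. Using this and \eqref{norm} for the range $h>M\lambda$, and letting $M\to\infty$, we obtain \eqref{product}.
\end{proof}

\section{The optimal control in the continuous and in the time-discretized setting}\label{sec3}

For small $\lambda$ the continuous problem reduces, to leading order, to the convex problem defining $W$. The latter does not involve $\psi$, $y_0$ or $T$.

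\begin{theorem}\label{cont}
Let Assumptions~\ref{ass} hold and $\lambda\le\lambda_0$. Then
\[
|V/W-1|\le C\lambda^{(1-s)/2},\qquad V\asymp\lambda^s.
\]
As $\lambda\to0$, any choice of optimal controls $u$ satisfies $\|u-u_\lambda^*\|_Q/\|u\|_Q\to0$.
\end{theorem}

\begin{proof}
By \eqref{contlower}, $V\ge W-C\lambda$. On equidistant grids with $N\to\infty$ and $\lambda$ fixed we have $\mu\to0$, eventually $\Llo=0$, and $V_\tau\to V$. Hence Lemma~\ref{upper} gives the upper bound. The last claim follows from Lemma~\ref{profile}.
\end{proof}

For shapes the leading term is the anisotropic perimeter. If $\gamma$ is a norm on $\mathbb R^d$ and $D\subset\Omega$ has finite perimeter, we write $P_\gamma(D)=\int_{\Omega\cap\partial^*D}\gamma(\nu)\,d\mathcal H^{d-1}$, where $\nu$ is the normal to the reduced boundary $\partial^*D$.

\begin{theorem}\label{shape}
Let (i) and (ii) of Assumptions~\ref{ass} hold. Let $y_\Omega=1$ on $D$ and $y_\Omega=-1$ on $\Omega\setminus D$, where $D$ has finite positive perimeter in $\Omega$. Then (iii) holds with $s=\frac12$.

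Suppose in addition that $D\Subset\Omega$ is open with Lipschitz boundary, and that $A(p)=\frac12\gamma(p)^2+o(|p|^2)$ as $|p|\to\infty$ for a norm $\gamma$. Then $V(\lambda)/\sqrt{2\lambda}\to P_\gamma(D)$ as $\lambda\to0$.
\end{theorem}

\begin{proof}
For any norm $\gamma$, define $K_\gamma$ like $K$ with $\gamma(\nabla z)$ in place of $|\nabla z|$. Extend $y_\Omega$ by $-1$ outside $\Omega$. The extension has finite total variation, so its mollification $z$ at scale $\sqrt h$ satisfies
\[
\|z-y_\Omega\|^2\le2\|z-y_\Omega\|_{L^1}\le C\sqrt h,\qquad\|\nabla z\|^2\le\|\nabla z\|_\infty\|\nabla z\|_{L^1}\le C/\sqrt h.
\]
Thus $K_\gamma(h)\le C_\gamma\sqrt h$. The minimizers $z$ therefore tend to $y_\Omega$ in $L^2(\Omega)$, and $|z|\le1$ by truncation. With $\Theta(z)=z-z|z|/2$ we have
\[
K_\gamma(h)\ge2\sqrt h\int_\Omega(1-|z|)\gamma(\nabla z)=2\sqrt h\int_\Omega\gamma(\nabla\Theta(z)).
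\]
Since $\Theta(z)\to y_\Omega/2$, lower semicontinuity gives $\liminf K_\gamma(h)/\sqrt h\ge2P_\gamma(D)$. The Euclidean case proves (iii).

For Lipschitz $D\Subset\Omega$, let $\delta$ be the distance to $\partial D$ in the dual norm of $\gamma$, so that $\gamma(\nabla\delta)\le1$. By \cite[Theorem 3.8 and Remark 3.6]{CLL}, $|\{\delta<t\}|/(2t)\to P_\gamma(D)$ as $t\to0$. The function $z=(1-e^{-\delta/\sqrt h})y_\Omega$ therefore shows
\[
K_\gamma(h)\le2\int_\Omega e^{-2\delta/\sqrt h}=2\sqrt h\,(P_\gamma(D)+o(1)).
\]
For every $\varepsilon\in(0,1)$ we have $|A-\frac12\gamma^2|\le\frac\varepsilon2\gamma^2+C_\varepsilon$. Hence $W$ lies between the two numbers $\frac12K_\gamma(2(1\pm\varepsilon)\lambda)\pm C_\varepsilon\lambda$. Theorem~\ref{cont} completes the proof.
\end{proof}

We can now decide for any sequence of grids whether it reproduces the continuous problem.

\begin{theorem}\label{grid}
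Let Assumptions~\ref{ass} hold. For all $\lambda\le\lambda_0$ and all admissible grids,
\begin{equation}\label{twosided}
c(1+\Lambda)V\le V_\tau\le C(1+\Lambda)V.
\end{equation}
Along a sequence of admissible grids with $\lambda\to0$, let $(y_\tau,u_\tau)$ and $(y,u)$ be arbitrary global minimizers of the discrete and of the continuous problem. Then the following are equivalent:
\begin{itemize}
\item[(a)] $\Lambda\to0$;
\item[(b)] $V_\tau/V\to1$;
\item[(c)] $\|y_\tau(T)-y(T)\|^2+\lambda\|u_\tau-u\|_Q^2=o(V)$.
\end{itemize}
They imply $\|u_\tau-u\|_Q/\|u\|_Q\to0$.
\end{theorem}

\begin{proof}
The upper bound in \eqref{twosided} follows from Lemma~\ref{upper}, \eqref{mu} and Theorem~\ref{cont}. For a discrete minimizer, \eqref{early} gives
\[
c\lambda^s\le K(\lambda)\le\|y_N-y_\Omega\|^2+C\lambda\E(y_N)\le C(V_\tau+\lambda).
\]
Lemma~\ref{long} with $k=N$ and $\rho=\lambda$ gives $\lambda^s\Llo\le C(V_\tau+\lambda)$. Since $\Lambda\le\Llo+C$ and $\lambda=o(\lambda^s)$, the lower bound follows.

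Assume (a). Then $\limsup V_\tau/W\le1$ by Lemma~\ref{upper} and \eqref{mu}, and $\liminf V_\tau/W\ge1$ by \eqref{excess}. This is (b), because $V/W\to1$. Conversely, (b) implies (a) by Lemma~\ref{fine}. Lemma~\ref{profile}, applied to both minimizers, shows that (b) implies (c) and the last assertion. Finally, (c) implies (b), since $\sqrt{2J}$ is the norm of $(y(T)-y_\Omega,\sqrt\lambda\,u)$ in $L^2(\Omega)\times L^2(Q)$.
\end{proof}

\begin{remark}
Consider an equidistant grid with step $\tau$. If $\tau\le\lambda$, comparison of \eqref{Lambda} with an integral gives $\Lambda\asymp\tau/\lambda$. If $\tau>\lambda$, only the last step is long and $\Lambda\asymp(\tau/\lambda)^{s/2}$. Hence $V_\tau/V\to1$ if and only if $\lambda N\to\infty$. For a shape and $\tau>\lambda$, the discrete minimum has order $(\lambda\tau)^{1/4}$, while the true minimum has order $\lambda^{1/2}$.
\end{remark}

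\section{Optimal time grids}\label{sec4}

We traverse a grid backwards from $T$ in the variable $x=r/\lambda$. Step $j$ leads from $x=r_j/\lambda$ to $x^+=r_{j-1}/\lambda$, and we start at $x=1$. Recall that $b=(2-s)/s$, so $\frac s2(b-1)=1-s$. The contribution of any step to $\Lambda$ is at most
\begin{equation}\label{term}
(x^+/x^b)^{s/2},
\end{equation}
and that of a long step is at least $(x^+/(2x^b))^{s/2}$. Short steps satisfy $x^+\le2x$. Hence every step satisfies
\begin{equation}\label{rec}
x^+\le Rx^b,\qquad R=2(1+\Lambda)^{2/s}.
\end{equation}
We write $\ell=\log(1/\lambda)\ge1$ and $T'=T-(N_0-1)\bar\tau\in(0,\bar\tau]$.

\begin{theorem}\label{order}
Let Assumptions~\ref{ass} hold. For all $\lambda\le\lambda_0$ and $N\ge N_0$, with $n=N-N_0+1$,
\[
c\,\lambda^{\,s-\frac{1-s}{b^n-1}}\le V^N(\lambda)\le C\,\lambda^{\,s-\frac{1-s}{b^n-1}}.
\]
The constants do not depend on $N$ or $\lambda$.
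\end{theorem}

\begin{proof}
On an admissible grid we have $r_{N_0-1}\ge T'$. If the grid has at most $N$ steps, this node is reached from $T$ in at most $n$ steps. By \eqref{rec}, $T'/\lambda\le R^{(b^n-1)/(b-1)}$. Since $(1-s)/(b^n-1)\le s/2$, this gives
\begin{equation}\label{Llower}
1+\Lambda\ge c\,\lambda^{-(1-s)/(b^n-1)}.
\end{equation}
The lower bound follows from \eqref{twosided}.

Conversely, any numbers $1=x_0<\dots<x_n$ with $x_n\ge1/\lambda$ define a grid as follows. Take the nodes $0,\bar\tau,\dots,(N_0-1)\bar\tau$ and those points $T-\lambda(x_i-1)$ that exceed $(N_0-1)\bar\tau$. For $\lambda\le1-\bar\tau$ the point with $i=n$ is not among them. The grid is thus admissible and has at most $N$ steps. Its first $N_0-1$ steps have $r_j\ge T'$, so they contribute $O(\lambda^{1-s})$ to $\Lambda$ and to $\mu$. Every other step leads from some $x_i$ to a point $x^+\le x_{i+1}$. We choose
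\[
\log x_i=i+\frac{b^i-1}{b^n-1}\,\ell.
\]
Then $(x_{i+1}/x_i^b)^{s/2}=e^{s/2}e^{-(1-s)i}\lambda^{-(1-s)/(b^n-1)}$. Summing \eqref{term} and using \eqref{twosided} proves the upper bound.
\end{proof}

The order is correct as soon as $b^n$ is at least a fixed multiple of $\ell$. The next theorem describes what further steps achieve.

\begin{theorem}\label{threshold}
Let Assumptions~\ref{ass} hold and put $m=n-\log_b\log(1/\lambda)$. There is a function $\eta$, independent of $N$, with $\eta(\lambda)\to0$ as $\lambda\to0$, such that
\begin{equation}\label{window}
\frac cm-\eta(\lambda)\le\frac{V^N(\lambda)}{V(\lambda)}-1\le\frac Cm+\eta(\lambda)\qquad\text{whenever }m\ge1.
\end{equation}
Along any sequence with $\lambda\to0$ and $N\ge N_0$, the ratio $V^N/V$ is bounded if and only if $m$ is bounded below. It tends to $1$ if and only if $m\to\infty$.
\end{theorem}

\begin{proof}
For the upper bound let $k=\lfloor m\rfloor$ and $\kappa=2/(1-s)$. We use the construction of the previous proof with
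\[
x_i=\Bigl(\frac k{k-i}\Bigr)^\kappa\quad(0\le i\le k-1),\qquad x_{k-1+i}=k^\kappa e^{\,i+b^i-1}\quad(i\ge0).
\]
Since $n-k+1\ge1+\log_b\ell$, we have $x_n\ge1/\lambda$.

By \eqref{term}, the step starting at $x_{k-1+i}$ contributes at most $Ck^{-2}e^{-(1-s)i}$ to $\Lambda$. For $i\le k-2$ we have
\[
\frac{x_{i+1}}{x_i}-1\le\frac C{k-i}=\frac{Cx_i^{1/\kappa}}k.
\]
Such a step can be long only if $k-i\le C$, and it then contributes at most $Ck^{-2}$. Thus $\Llo\le Ck^{-2}+C\lambda^{1-s}$.

Every short step starting at some $x_i$ has $\tau_j/r_j\le Cx_i^{1/\kappa}/k$; for $i\ge k-1$ this holds because $x_i\ge k^\kappa$. Therefore
\[
\mu\le\frac Ck\sum_{l\ge0}2^{-l(1-s)/2}+C\lambda^{1-s}.
\]
Lemma~\ref{upper} and Theorem~\ref{cont} now give the upper bound in \eqref{window}.

For the lower bound take any admissible grid with at most $N$ steps. We may assume $V_\tau\le2V$. Then $V_\tau\le3W$, and \eqref{twosided} shows that $R\le C$ in \eqref{rec}. Let $k$ now denote the number of steps with $r_j\le2\lambda$. After these steps we are at a point $x\le2^bR$, and after $i$ further steps $\log x\le Cb^i$. The node $t_{N_0-1}$ is reached after at most $n-k$ further steps. Hence $\log(T'/\lambda)\le Cb^{n-k}$, which means $k\le m+C$.

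The $k$ steps have total length at least $\lambda$. By the Cauchy--Schwarz inequality,
\[
\sum_{r_j\le2\lambda}\min\{1,\tau_j/\lambda\}^2\ge\frac1k\ge\frac cm.
\]
Estimate \eqref{excess} with $M=2$ and Theorem~\ref{cont} prove the lower bound, uniformly in the grid.

By Theorem~\ref{order}, $V^N/V\asymp\exp\bigl((1-s)\ell/(b^n-1)\bigr)$, and $\ell/(b^n-1)\asymp b^{-m}$. This proves the statement on boundedness. If $m\to\infty$, then $V^N/V\to1$ by \eqref{window}. If instead $m\le m_0$ along a subsequence, with $m_0\ge1$, we increase $N$ until $m\in[m_0,m_0+1]$. This does not increase $V^N$, so \eqref{window} gives $\liminf V^N/V>1$ along that subsequence.
\end{proof}

Finally, more accurate time integration does not improve the order in Theorem~\ref{order}, even for controls of higher fixed degree.

\begin{theorem}
Let Assumptions~\ref{ass} hold, $\lambda\le\lambda_0$ and $q\in\mathbb N_0$. Consider an admissible grid with at most $N$ steps. Let $u$ be on each $I_j$ a polynomial in $t$ of degree at most $q$ with coefficients in $L^2(\Omega)$, and let $y$ be the exact solution of \eqref{state}. Then
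\[
J(y,u)\ge c_q\,\lambda^{\,s-\frac{1-s}{b^n-1}}.
\]
\end{theorem}

\begin{proof}
We compare $y$ with its time translates inside $I_j$. Monotonicity and Gronwall's lemma give, after passing to the limit in the difference quotients,
\[
\|v(t)\|\le e^{C_\psi\bar\tau}\Bigl(\|v(t')\|+\int_{I_j}\|\partial_tu\|\Bigr)
\]
for almost all $t'<t$ in $I_j$. We average over $t'$ in the first half of $I_j$ and use $g=u-v$ together with the inverse inequalities for polynomials. For almost all $t$ in the second half this yields
\[
\tau_j\|g(t)\|^2\le C_q\int_{I_j}\bigl(\|u\|^2+\|v\|^2\bigr).
\]
Applying Lemma~\ref{static1} with $h=H_j$ at such times and letting $t\to t_j$, we obtain
\[
c\,\frac{H_j^s}{r_j}\le\frac{\|y(t_j)-y_\Omega\|^2}{r_j}+C_q\int_{I_j}\bigl(\|u\|^2+\|v\|^2\bigr).
\]
The proof of \eqref{hardy} applies with $k=N$, the values $y(t_j)$, and $a(r)=\|v(T+\lambda-r)\|$. Summing over the long steps and using \eqref{identity} therefore gives $\lambda^s\Llo\le C_q(J+\lambda)$. Since also $J\ge V\ge c\lambda^s$, we conclude that $J\ge c_q\lambda^s(1+\Lambda)$. The claim follows from \eqref{Llower}.
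\end{proof}

\end{document}
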